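# Stepwise Selection in Decomposable Models in Time Nearly Linear in the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Deshpande, Garofalakis and Jordan showed that the edges eligible for stepwise selection in a decomposable model on $n$ variables can be maintained in $O(n^2)$ time per step. We reduce this to a bound nearly linear in the maximum degree $\Delta$ of the model, and our bound includes the choice of the best-scoring edge. After $O(n^2)$ preprocessing, (1) a step of *forward selection* takes $O(\Delta\log n)$ deterministic worst-case time, and (2) a step of a search that mixes additions and deletions takes $O(\Delta\log^2 n+\log^4 n)$ expected amortized time, or $O(n\log^2 n)$ deterministic worst-case time. At any point the eligible edges can be counted in constant time and listed in time proportional to their number.

Each step also evaluates $O(\Delta)$ entropies. We prove that $\Omega(\Delta)$ entropies per step are necessary for algorithms that see the data only through entropies, so the bounds in terms of $\Delta$ are optimal up to logarithmic factors. The algorithms apply to any locally computable metric.

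## 1 Introduction

Decomposable models are the undirected graphical models whose graphs are chordal. Their likelihoods factor over cliques and separators, so the effect of changing one edge can be computed from a few marginals. This makes them well suited to greedy search, which repeatedly makes the best addition or deletion that keeps the graph chordal. We call such a change *eligible*. Although the score of a move is local, its eligibility is not, and with many variables the bookkeeping becomes a problem in its own right.

Deshpande, Garofalakis and Jordan [DGJ01] maintain a matrix of all eligible moves in $O(n^2)$ time per step, and show that a step needs $O(n)$ new entropies. An explicit matrix cannot be updated faster. Joining two paths of $n/2$ vertices end to end makes $\Omega(n^2)$ pairs ineligible, and removing that edge restores them.

Later work has followed two lines. The first concerns testing a *given* pair in a changing chordal graph. Ibarra [Iba08] supports tests and updates in $O(n)$ time. Further bounds appear in [BSS05, BRS18], and Mezzini [Mez12] obtains $O(1)$ tests with $O(n^2)$ updates. Even a constant-time test leaves quadratically many candidates to choose from. The second line accelerates forward selection by rescoring only the candidates whose separators have changed, keeping the scores in a priority queue [PW15] or a cache [Lab26]. We use this rescoring rule too. We know of no earlier subquadratic bound for finding the best move when additions and deletions are mixed, and of no earlier bound nearly linear in $\Delta$ for a complete forward step.

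This paper makes three contributions. First, we give an implicit representation of the eligible additions, with which a complete forward step takes $O(\Delta\log n)$ worst-case time (Theorem 4.1). Second, we extend it to arbitrary sequences of additions and deletions, at a cost of $O(\Delta\log^2 n+\log^4 n)$ expected amortized time or $O(n\log n+\omega\log^2 n)$ worst-case time per step, where $\omega$ is the maximum clique size (Theorem 5.1). Third, we show that the linear dependence on $\Delta$ cannot be avoided (Theorem 4.2). There are two costs relative to an explicit matrix: testing one pair takes $O(\log n)$ time, and the space is $O(n^2+n\Delta^2\log n)$.

Section 2 characterizes the eligible additions as maximizers within connected components. Section 3 describes the data structures and their update after an addition. Section 4 analyzes the whole forward procedure and proves the lower bound. Section 5 treats deletions, Section 6 treats mixed graphs, and Section 7 concludes. The longer proofs are in the appendices.

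## 2 Characterizing Eligible Edges as Maximizers

Let $G=(V,E)$ be a chordal graph with $n\ge2$ vertices. We write $N(x)$ for the neighbors of $x$, and set $N[x]=N(x)+x$ and $S_{xy}=N(x)\cap N(y)$. If $x$ and $y$ are nonadjacent, then $S_{xy}$ is a clique. The following is known.

**Theorem 2.1** [Lau96, GG99, DGJ01] An edge is eligible for deletion iff exactly one maximal clique contains it. A nonadjacent pair $xy$ is eligible for addition iff $S_{xy}$ separates $x$ from $y$.

We restate the second condition from the standpoint of one endpoint.

**Definition:** The *view* from $x$ is the induced subgraph $G_x=G[R_x]$. For *wide* views, $R_x=V\setminus N[x]$. For *narrow* views, $R_x=\{y\notin N[x]:S_{xy}\neq\emptyset\}$. The *key* of $y\in R_x$ is $|S_{xy}|$.

Statements about views apply to both kinds unless we say otherwise. The next theorem is proved in Appendix A.

**Theorem 2.2** Let $y\in R_x$. The pair $xy$ is eligible for addition iff $y$ has maximum key in its connected component of $G_x$.

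Wide views cover all nonadjacent pairs. Narrow views omit the pairs with $S_{xy}=\emptyset$, and by Theorem 2.1 such a pair is eligible iff it joins two components of $G$.

Pairs separated by their common neighbors are called *two-pairs*. The idea of finding them through the components of $G-N[x]$ is due to Arikati and Pandu Rangan [AR91], and it also underlies the static listing algorithm of [NTV26]. Theorem 2.2 is the form this idea takes in chordal graphs. Our task is to maintain all $n$ views at once.

## 3 Maintaining Eligible Edges for Forward Selection

The search starts from the empty graph. Any other chordal graph can be reached by eligible additions, which we then count as steps. Throughout, $\Delta\ge1$ and $\omega\le\Delta+1$ bound the degrees and clique sizes of the graphs visited.

A metric is *locally computable* if adding an eligible edge $xy$ improves it by a *gain* $g(x,y\mid S_{xy})$ that depends only on the unordered pair and on $S_{xy}$. Deleting the edge loses the same amount. We store a gain for every pair. The *best* addition has the largest gain and the best deletion the smallest, with ties broken lexicographically by vertex names. Times refer to the word RAM. Gains are compared in constant time, and their evaluations are counted separately.

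### 3.1 Data Structures

#### 3.1.1 Common Neighborhoods

Fix a linear order on $V$, arbitrary until Section 5.3. We store a vertex set as a binary trie over positions in this order, with each trie node recording the number of elements below it. Membership, insertion and deletion take $O(\log n)$ time.

If $X\subseteq Y$, we can descend both tries together, following children whose counts differ. This finds the first element of $Y\setminus X$ in $O(\log n)$ time, and lists $Y\setminus X$ in $O(\log n)$ time per element.

Besides the adjacency lists of $G$, we keep a table holding the adjacency bit, the trie $S_{xy}$ and the gain of every pair.

#### 3.1.2 View Forests

For each $x$ we keep a spanning forest $F_x$ of $G_x$, with one tree per component. With narrow views we also keep a spanning forest $F_0$ of $G$, with its tree sizes. Each forest has adjacency lists, and each edge of $G$ has a list of the forests that contain it.

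Each tree is stored as an Euler tour at the leaves of a balanced binary tree [HK99], with one designated leaf per vertex. Linking, cutting and finding the tree of a vertex take $O(\log n)$ worst-case time. To *offer* an edge to a forest means to link its ends if they lie in different trees.

In the binary trees for $F_x$, each node records four items about the designated leaves below it:

- their maximum key;
- the number of leaves attaining it;
- the best pair $xy$ among those leaves;
- a pointer to the lowest common ancestor of those leaves.

These items are computed in constant time from those of the children. The forest operations therefore keep their cost, and changing a key or gain also takes $O(\log n)$ time. One further balanced tree, over all trees of all view forests, records the total count and the overall best pair.

#### 3.1.3 Junction Forest

Finally, we keep a junction forest $J$ of $G$. Its nodes are the maximal cliques, each edge is labeled by the nonempty intersection of its ends, and the nodes containing a vertex $v$ form a subtree $J_v$. It is used only to obtain the following lemma, proved in Appendix B.1.

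For a step on the pair $ab$, let $G^-$ and $G^+$ be the chordal graphs without and with that edge. Superscripts indicate which graph is meant. Put

$$S=S_{ab},\qquad C=S+a+b,\qquad A=N^-(a)\setminus S,\qquad B=N^-(b)\setminus S,\qquad Z=V\setminus(A\cup B\cup C).$$

**Lemma 3.1** After an addition or a deletion, $J$ can be updated in $O(\Delta\log n)$ time. After an addition, given the updated table, the same time suffices to find a set $E_B$ of at most $|B|$ edges of $G[B]$ such that $(B,E_B)$ has the same components as $G[B]$. The same holds for $A$.

### 3.2 Updating the View Forests

#### 3.2.1 Update Algorithm

To add an eligible edge $ab$, we proceed as follows (see Appendix B.2 for correctness).

1. **Updating the table:** Record the edge. Insert $a$ into $S_{xb}$ for each $x\in N^-(a)$, and $b$ into $S_{xa}$ for each $x\in N^-(b)$. Evaluate the gains of these pairs, and refresh their entries in the forests.
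2. **Updating $J$:** Apply Lemma 3.1, obtaining $E_A$ and $E_B$.
3. **Views from $Z$:** With wide views, offer $ab$ to $F_x$ for all $x\in Z$. With narrow views, offer $ab$ to $F_0$; if $S\ne\emptyset$, also pick one $s\in S$ and offer $ab$ to $F_x$ for all $x\in Z\cap N(s)$.
4. **Views from $A$:** For each $x\in A$ such that $b$ is not yet in $F_x$, insert $b$ and, if $S\neq\emptyset$, link it to a vertex of $S$.
5. **The view from $a$:** If $b$ is in $F_a$, remove it with its incident edges. Insert the vertices of $B$ not yet in $F_a$, and offer all edges of $E_B$.
6. Repeat Steps 4 and 5 with $(a,A)$ and $(b,B)$ exchanged.

#### 3.2.2 Complexity Analysis

**Theorem 3.1** After $O(n^2)$ preprocessing, an addition takes $O(\Delta\log n)$ worst-case time with narrow views and $O(n\log n)$ with wide views. At any point, a pair can be tested for addition in $O(\log n)$ time, the number $r$ of eligible additions is available in $O(1)$ time, and they can be listed in $O(1+r)$ time.

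**Proof:** Initially all tries are empty and all trees are singletons. Each step other than Steps 2 and 3 performs $O(\Delta)$ trie and forest operations. Step 2 is covered by Lemma 3.1. Step 3 makes $O(\Delta)$ offers with narrow views and $O(n)$ with wide views.

By Theorem 2.2, a test compares the key of $y$ with the maximum in its tree of $F_x$. The total count includes each eligible pair covered by the views exactly twice. To list the maximizers of a tree, follow the ancestor pointer. It leads either to a leaf or to a node both of whose children contain maximizers, and in the latter case we recurse on both. This takes time proportional to the number of maximizers, and every tree has at least one.

With narrow views, the remaining eligible pairs join different trees of $F_0$. They are tested and listed directly, and counted by maintaining the sum of the squared tree sizes. ∎

Since $\sum_{\{x,y\}}|S_{xy}|=\sum_v\binom{|N(v)|}{2}$, the space used is $O(n^2+n\Delta^2\log n)$.

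## 4 Complexity of a Complete Forward Search

The view forests supply the best eligible pair covered by the views. With narrow views we also need the best pair joining two components of $G$.

Let $T$ be the maximum spanning tree of the complete graph under the gains $g(x,y\mid\emptyset)$, that is, the Chow–Liu tree [CL68]. It is computed once, in $O(n^2)$ time. The best pair $e$ joining two components is the best pair across some cut, so $e\in T$.

Now consider the graph $F_0\cup T$, with every edge of $F_0$ ranked above all other edges, and let $M$ be its maximum spanning tree. Kruskal's algorithm accepts all of $F_0$ and then accepts $e$. Hence $e$ is the best edge of $M\setminus F_0$, a set we keep in a balanced search tree.

**Theorem 4.1** After $O(n^2)$ preprocessing and $\binom n2$ gain evaluations, each step of forward selection, including the choice of the best eligible edge, takes $O(\Delta\log n)$ deterministic worst-case time and at most $2\Delta$ gain evaluations.

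**Proof:** Use narrow views. Gains are evaluated only in Step 1, and by Theorem 3.1 it remains to maintain $M$. A step adds at most one edge to $F_0$. If that edge is not already in $M$, it replaces the worst edge on the path of $M$ between its ends. Dynamic trees support path minima, links and cuts in $O(\log n)$ worst-case time [ST83]. ∎

For the KL divergence metric, the gain is [DGJ01]

$$g(x,y\mid S)=H(S+x)+H(S+y)-H(S+x+y)-H(S),$$

so a step needs $O(\Delta)$ entropies. The next theorem shows that this many are necessary, even if all entropies of one or two variables are free.

**Theorem 4.2** Let $\Delta\ge3$ and let $q=\Delta+1$ divide $n$. There is a distribution on $n$ discrete variables for which the first $k=n\Delta/2$ steps of forward selection keep all degrees at most $\Delta$, and for which the following holds. Any algorithm that accesses distributions only by querying entropies, and always computes these steps correctly, queries at least

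$$\frac nq\binom{\Delta}{3}=\Omega(k\Delta)$$

sets of three or more variables.

**Proof:** We use a standard construction (cf. [Yeu91]). For each nonempty $D\subseteq V$, take an independent finite random variable $\xi_D$ of entropy $\lambda_D>0$. Let variable $v$ be the tuple $(\xi_D)_{D\ni v}$. Then

$$H(X)=\sum_{D\cap X\ne\emptyset}\lambda_D,\qquad g(x,y\mid S)=\sum_{D\ni x,y,\ D\cap S=\emptyset}\lambda_D .$$

Since $H(V)-H(V\setminus X)=\sum_{D\subseteq X}\lambda_D$, Möbius inversion shows that $\lambda\mapsto H$ is a linear bijection of $\mathbb R^{2^n-1}$. So if one value $H(Y)$, $Y\neq\emptyset$, is lowered slightly and all others are kept, the result is again the entropy function of a distribution.

Split $V$ into blocks of $q$ consecutive vertices. Put $\lambda_D=1$ if $D$ lies within a block, and $\lambda_D=2^{-n}$ otherwise. Gains between blocks are less than 1. If $S+x+y$ lies within a block, the gain is at least 1 and is a strictly decreasing function of $|S|$ alone.

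Number the vertices of a block $1,\dots,q$. Suppose that there are no edges between blocks, and that the edges of this block form a lexicographic prefix with first missing pair $(j,x)$. This pair is eligible and has common neighborhood $\{1,\dots,j-1\}$. The common neighborhood of every other missing pair of the block contains that set, so $(j,x)$ is the best pair of the block. By induction, the first $k$ steps complete the blocks, each in lexicographic order.

Let $2\le j<x<y\le q$ and $Y=\{1,\dots,j-1,x,y\}$. When $(j,j+1)$ is selected, $(x,y)$ is eligible and has the same gain. If the algorithm never queries $Y$, it gives the same output after $H(Y)$ is lowered. That output is then wrong, because the gain of $(x,y)$ has risen and that of $(j,j+1)$ has not. Each block contains $\binom{\Delta}{3}$ distinct sets $Y$ of this form. ∎

## 5 Combining Forward and Backward Selection

We now allow additions and deletions in any order.

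**Theorem 5.1** Under any sequence of eligible additions and deletions, the best eligible addition and the best eligible deletion can be maintained with $\binom n2$ initial gain evaluations, at most $2\Delta$ evaluations per step, and either of the following running times:

1. $O(n^2)$ for preprocessing and $O(n\log n+\omega\log^2 n)$ per step, deterministically and in the worst case;
2. $O(n^2+k(\Delta\log^2 n+\log^4 n))$ in expectation for $k$ steps, provided the sequence is independent of the algorithm's random choices.

In both cases all answers are exact, the eligible moves of either kind can be tested, counted and listed as in Theorem 3.1, and the space is $O(n^2+n\Delta^2\log n)$.

Best moves, tests and counts depend only on the model and the metric. Any search driven by them, including greedy stepwise selection, therefore satisfies the proviso in part 2.

### 5.1 Edges Eligible for Deletion

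For an edge $uv$, the set $K_{uv}=S_{uv}+u+v$ is the union of the maximal cliques containing $uv$. By Theorem 2.1, the edge is eligible iff $K_{uv}$ is a maximal clique. We group the edges by $K_{uv}$, and call a group *active* if its set is a maximal clique. Each group is a search tree ordered by gain. Another search tree holds the nonempty active groups, ordered by their best edges, and records their total size.

To recognize equal sets we use unique representations (cf. [SuT94]). The sets $K_{uv}$ and the maximal cliques are stored a second time, in tries that share equal subtries. A balanced search tree finds a trie node from its level and its two children, and reference counts reclaim unused nodes. Equal sets then have the same root, at which we store the group and a flag for maximal cliques. Changing one element of a set takes $O(\log n)$ dictionary operations, hence $O(\log^2 n)$ time.

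A step on $ab$ creates or destroys $K_{ab}=C$. It changes $K_{as}$ and $K_{bs}$ by one element for each $s\in S$, and changes no other $K_{uv}$. The only sets that can start or stop being maximal cliques are $C$, $S+a$ and $S+b$ (Appendix B.1). The groups are thus updated in $O(\omega\log^2 n)$ time, although $\Omega(\omega^2)$ edges may change eligibility.

### 5.2 Update Algorithm

In a chordal graph, a deleted forest edge that has a replacement has one in a triangle with it. We always use the triangle whose third vertex comes first in the vertex order. To delete an eligible edge $ab$, we proceed as follows (see Appendix B.2 for correctness).

1. **Updating the table and $J$:** Reverse the set changes in Step 1 of the addition algorithm, refresh the affected gains and keys, and update $J$.
2. **Forests containing $ab$:** For each $F_x$ containing $ab$, cut that edge and let $W=S\setminus N(x)$. If $W\ne\emptyset$, offer $za$ and $zb$, where $z$ is the first vertex of $W$. Treat $F_0$ in the same way, with $W=S$.
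3. **Views from $A$ (narrow views only):** For each $x\in A$ with $S^-_{xb}=\emptyset$, remove $b$ from $F_x$. If $S\ne\emptyset$, let $z$ be its first vertex, and offer $zy$ for every removed edge $by$ with $y\ne z$.
4. **The view from $a$:** Remove the vertices of $B\setminus R_a^-$ from $F_a$, with their incident edges. If $b\in R_a^-$, insert $b$ and offer $by$ for all $y\in B\cap R_a^-$.
5. Repeat Steps 3 and 4 with $(a,A)$ and $(b,B)$ exchanged.

In Step 2, the set $S\cap N(x)$ is the smaller of $S_{xa}$ and $S_{xb}$ (Lemma B.1). It is therefore already stored as a trie, and $z$ is found in $O(\log n)$ time.

### 5.3 Complexity Analysis

With narrow views, a single deletion may remove on the order of $\omega\Delta$ forest edges. A random vertex order prevents this from happening often. The following lemma is proved in Appendix C.

**Lemma 5.1** Fix a sequence of $k$ steps and choose the vertex order uniformly at random. With narrow views, the expected number of edge insertions into the forests $F_x$ is $O(k\Delta\log n)$.

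**Proof of Theorem 5.1:** Additions are covered by Theorem 3.1, and the groups cost $O(\omega\log^2 n)$ per step. Steps 1 and 4 of a deletion take $O(\Delta\log n)$ time, since the edges removed in Step 4 form a forest within $B$ (Lemma B.1).

With wide views, Step 2 handles at most $n$ forests and Step 3 is absent. This proves part 1.

For part 2, use narrow views and a random order. Steps 2 and 3 take $O(\Delta\log n)$ time plus $O(\log n)$ per forest edge removed. Every removed edge was inserted earlier, so by Lemma 5.1 the expected total is $O(k\Delta\log^2 n)$.

It remains to maintain the tree $M$ of Section 4. Each step changes $O(1)$ edges of $F_0$, and hence $O(1)$ edges or ranks in $F_0\cup T$. The algorithm of [HLT01] maintains a minimum, and so also a maximum, spanning forest of an initially empty graph in $O(\log^4 n)$ deterministic amortized time per edge insertion or deletion. Including the insertion of $T$, this costs $O((n+k)\log^4 n)=O(n^2+k\log^4 n)$. ∎

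## 6 Mixed Graphs

A graph on discrete and continuous variables is strongly decomposable iff it is chordal after adding a vertex $*$ adjacent to exactly the discrete variables [Lau96]. We can run the algorithm with wide views on this augmented graph. Pairs containing $*$ keep their keys, but are left out of the counts, best pairs, ancestor pointers and groups. Only trees with a positive count are kept for listing. Once the edges at $*$ have been added, the per-step bound of Theorem 5.1(1) holds for strongly decomposable models.

## 7 Conclusions

One step can change the eligibility of quadratically many pairs, but it changes only $O(\Delta)$ scores. We have shown that the rest of the work, including finding the best move in either direction, exceeds $\Delta$ by only logarithmic factors. For $k$ forward steps the time falls from the $O(kn^2)$ of [DGJ01] to $O(n^2+k\Delta\log n)$. It remains open whether the bound of Theorem 5.1(2) can be achieved deterministically, and whether $O(n^2)$ space suffices for dense models.

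## A Proof of Theorem 2.2

We need two standard consequences of chordality.

**Lemma A.1** If $yz$ is an edge and $y,z\notin N[x]$, then one of $S_{xy}$ and $S_{xz}$ contains the other.

**Proof:** Otherwise take $p\in S_{xy}\setminus N(z)$ and $p'\in S_{xz}\setminus N(y)$. If $pp'$ is an edge, then $p,y,z,p'$ is a chordless cycle. If it is not, then $x,p,y,z,p'$ is one. ∎

**Lemma A.2** A vertex $s$ outside an induced path that is adjacent to both its ends is adjacent to all its vertices.

**Proof:** Otherwise two successive neighbors of $s$ on the path are nonadjacent. The subpath between them forms a chordless cycle with $s$. ∎

**Proof of Theorem 2.2:** Suppose $S_{xy}$ separates $x$ from $y$, and let $y'$ be in the component of $y$ in $G_x$. Any $p\in S_{xy'}\setminus S_{xy}$ would give a path $x,p,y',\dots,y$ avoiding $S_{xy}$. Hence $S_{xy'}\subseteq S_{xy}$, and $y$ has maximum key.

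Suppose instead that $S_{xy}$ does not separate them, and let $x,p,y_1,\dots,y_t=y$ be a shortest path in $G-S_{xy}$. It is induced, so no $y_i$ lies in $N[x]$. By Lemma A.2, $S_{xy}\subseteq S_{xy_i}$ for all $i$. Thus all $y_i$ lie in $R_x$, for either kind of view, and they lie in the component of $y$. Since $S_{xy_1}\supseteq S_{xy}+p$, the key of $y$ is not maximum. ∎

## B Proof of Correctness of the Update Algorithms

Recall that $S$ is a clique that separates $a$ from $b$ in $G^-$. In particular, there is no edge between $A$ and $B$.

### B.1 Proof of Lemma 3.1

The changes made to $J$ are the usual ones [GG99, Iba08]. We show that they can be carried out locally.

Each clique and edge label is stored as a trie, and each vertex has lists of the nodes and edges whose sets contain it. Each node keeps its incident edge ends in a concatenable balanced tree. Finding the ends of an edge, moving an end, and merging the edge ends of two nodes then take $O(\log n)$ time. Creating or discarding a set takes $O(\omega\log n)$ time.

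A nonempty chordal graph has at most as many maximal cliques as vertices. Applied to $G[N(v)]$, this shows that $J_v$ has at most $\Delta$ nodes. It can therefore be extracted in $O(\Delta\log n)$ time.

The only maximal clique of $G^+$ containing $ab$ is $C$. The others are the maximal cliques of $G^-$ other than $S+a$ and $S+b$.

**Addition.** If $S=\emptyset$, choose any nodes $C_a\ni a$ and $C_b\ni b$; they lie in different trees.

Otherwise, let $C_a,\dots,C_b$ be the path joining the disjoint subtrees $J_a$ and $J_b$. For each $s\in S$, the subtree $J_s$ meets both and so contains this path. We find the path by searching one such $J_s$. Every label on the path contains $S$, and some label equals $S$. Indeed, choosing a vertex outside $S$ from every label would give a walk from $a$ to $b$ in $G^--S$. Remove one edge of the path whose label is $S$.

In both cases, create the node $C$ and join it to $C_a$ and $C_b$, with labels $S+a$ and $S+b$. Only the subtrees $J_s$ with $s\in S$ were broken, and they are now reconnected through $C$. Finally, contract $C_a$ into $C$ if $C_a=S+a$, and likewise for $C_b$. By the subtree property, contracting a node into a neighboring superset changes no other label.

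**Deletion.** Find $C$ in the list of $a$. Replace it by nodes $S+a$ and $S+b$, joined by an edge if $S\neq\emptyset$. No label at $C$ contains both $a$ and $b$. The at most $\Delta$ edges at $C$ whose labels contain $a$ are moved to $S+a$, and $S+b$ inherits the rest without their being visited. This preserves the labels and the subtree property. A new node fails to be maximal iff it equals the label of an incident edge. Such an edge is found in the list of $a$ or $b$, and is contracted.

Both updates take $O(\Delta\log n)$ time.

**Finding $E_B$.** Root the updated $J_b$ at $C$. Let $Q$ be another node, and let $P$ be the label of the edge to its parent. The nonempty set $Q\setminus P$ consists of the vertices whose topmost node in $J_b$ is $Q$. These sets partition $B$, and the tries list them in $O(\Delta\log n)$ total time.

Choose $y\in Q\setminus P$. We claim that $P\cap C=S^+_{ay}$. Since $y$ has no neighbor in $A+a$, we have $S^+_{ay}=N(y)\cap C$, and this set contains $P\cap C$. Conversely, let $v\in N(y)\cap C$. The clique $\{v,y,b\}$ lies in a node of $J_b$ at or below $Q$. As $v$ is also in the root, $v\in P$. This proves the claim.

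Hence $P\setminus C=P\setminus S^+_{ay}$ is a difference of two nested stored sets. In $O(\log n)$ time we find an element of it, if there is one. Put into $E_B$ the edges from $y$ to that element and to the other vertices of $Q\setminus P$. Over all $Q$, this gives at most $|B|$ edges of $G[B]$.

By induction from the root, each set $Q\setminus C=(Q\setminus P)\cup(P\setminus C)$ lies in one component of $(B,E_B)$. Every edge of $G[B]$ forms a triangle with $b$, and so lies in some $Q\setminus C$. ∎

### B.2 Correctness of the Forest Updates

The next lemma lists the ways in which a view can change. The cases $x\in B$ and $x=b$ are symmetric to parts 3 and 4.

**Lemma B.1**

1. If $x\in S$, then $G_x^-=G_x^+$.
2. If $x\in Z$, then $G_x^-$ and $G_x^+$ differ at most in the edge $ab$, and $S\cap N(x)$ is the smaller of $S_{xa}$ and $S_{xb}$. A narrow view $G_x^+$ contains $ab$ iff $S\cap N(x)\ne\emptyset$. If $G_x^+$ contains $ab$, then $S\setminus N(x)\subseteq R_x$, and $ab$ is a bridge of $G_x^+$ iff $S\subseteq N(x)$.
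3. If $x\in A$, then $G_x^-=G_x^+$ unless the views are narrow and $S^-_{xb}=\emptyset$. In that case $S\cap N(x)=\emptyset$, and $G_x^+$ is $G_x^-$ with a new vertex $b$ whose neighborhood is $S$.
4. Let $B_1=B\cap R_a^-$ and $B_0=B\setminus B_1$. Then $R_a^+=(R_a^--b)\cup B_0$. If $b\in R_a^-$, its neighborhood in $G_a^-$ is $B_1$; otherwise $B_1=\emptyset$. Every edge of $G_a^+$ with an end in $B_0$ lies within $B$.

**Proof:** (1) Neither $a$ nor $b$ is in the view, and no set $S_{xy}$ with $y\notin N[x]$ changes.

(2) No set $S_{xy}$ changes, so $R_x$ does not change. By Lemma A.1 in $G^+$, the sets $S_{xa}$ and $S_{xb}$ are nested, and their intersection is $S\cap N(x)$. Both are therefore nonempty iff $S\cap N(x)$ is. In that case every vertex of the clique $S$ outside $N(x)$ is at distance two from $x$. So, for either kind of view, if $ab$ is present then the common neighbors of $a$ and $b$ in $G_x^+$ are exactly $S\setminus N(x)$. An edge of a chordal graph is a bridge iff it lies in no triangle.

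(3) Since $a\notin R_x$, the only possible change is the entry of $b$, which happens exactly in the stated case. Then $S\cap N(x)\subseteq S^-_{xb}=\emptyset$. Each vertex of $S$ shares the neighbor $a$ with $x$, so $S\subseteq R_x^-$. Conversely, let $y$ be a neighbor of $b$ in $G_x^+$. By Lemma A.1, the nonempty set $S_{xy}$ is nested with $S^+_{xb}=\{a\}$. Hence $y$ is adjacent to $a$, and $y\in S$.

(4) The formula for $R_a^+$ and the neighborhood of $b$ follow from the definitions. If $b\notin R_a^-$, then the views are narrow and $S=\emptyset$. So $a$ and $b$ lie in different components of $G^-$, and $B_1=\emptyset$. Finally, if $y\in B_0$, then the views are narrow and $S^+_{ay}=\{b\}$. By Lemma A.1, every neighbor of $y$ in $G_a^+$ is adjacent to $b$, and so lies in $B$. ∎

All edges linked or offered by the algorithms belong to the new view, all edges that leave the view are removed, and no cycle is created. It remains to check that the ends of every edge of the new view are connected in the new forest.

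**Theorem B.1** The addition algorithm leaves each $F_x$ a spanning forest of $G_x^+$, and $F_0$ a spanning forest of $G^+$.

**Proof:** The claim is immediate for $F_0$, and for $x\in S\cup A\cup B$ it follows from parts 1 and 3 of Lemma B.1. For $x\in Z$, a link is needed only if $ab$ is a bridge of $G_x^+$. With narrow views this forces $\emptyset\ne S\subseteq N(x)$, so Step 3 reaches $x$ whichever $s$ is picked.

Now let $uv$ be an edge of $G_a^+$. If it has an end in $B_0$, it lies within $B$, and its ends are connected once $E_B$ has been offered. Otherwise it is an edge of $G_a^--b$, and the old forest has a path from $u$ to $v$.

This path survives unless it has a subpath $y,b,y'$. In that case the rest of the path, together with $uv$, connects $y$ to $y'$ in $G_a^--b$. By Lemma A.2, a shortest such connection consists of neighbors of $b$, and so lies within $B$. Offering $E_B$ therefore reconnects $y$ to $y'$, and hence $u$ to $v$. ∎

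**Theorem B.2** The deletion algorithm leaves each $F_x$ a spanning forest of $G_x^-$, and $F_0$ a spanning forest of $G^-$.

**Proof:** A forest $F_x$ can contain $ab$ only if $x\in Z$, and the other forests with $x\in Z\cup S$ need no change. If $W=\emptyset$ in Step 2, then $ab$ was a bridge. Otherwise $z$ lies in one of the two trees created by the cut, and exactly one of $za$ and $zb$ is accepted and rejoins them. The same argument applies to $F_0$.

In Step 3, all former forest neighbors of $b$ lie in the clique $S$, and all of them become connected to $z$.

In Step 4, the vertex $b$, if present, becomes connected to all of $B_1$. Any edge of $G_a^-$ not incident with $b$ is an edge of $G_a^+$, so the old forest has a path between its ends. Each excursion of this path through $B_0$ starts and ends in $B_1$. If there is such an excursion, then $B_1\ne\emptyset$, so $b$ is present and the two ends of the excursion are reconnected. ∎

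## C Proof of Lemma 5.1

Generate the order by giving the vertices independent priorities $\rho(v)$, uniform on $[0,1]$, with the smallest first. The *level* of an edge is $\ell(uv)=\min(\rho(u),\rho(v))$.

An edge accepted by some $F_x$ in Step 2 or 3 of a deletion is called a *repair*. It replaces one removed edge $e$, namely $ab$ in Step 2 and $by$ in Step 3, and each removed edge has at most one replacement. In both steps the repair joins an end of $e$ to the first vertex $z$ of $S\setminus N(x)$; for Step 3 this uses Lemma B.1(3).

A repair is *descending* if $\rho(z)<\ell(e)$. All other insertions of edges into the forests $F_x$ are called *fresh*. The insertions thus fall into *chains*, each consisting of a fresh insertion followed by successive descending repairs. We bound the number of chains and then their lengths.

**Lemma C.1** The expected number of fresh insertions in a step is $O(\Delta)$.

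**Proof:** A step makes $O(\Delta)$ insertions that are not repairs. Let $\sigma=|S|$.

In Step 3, a repair fails to descend only if $b$ is first in $S+b$. This has probability $1/(\sigma+1)$, and each of at most $\Delta$ forests receives at most $\sigma$ repairs. Together with its symmetric counterpart, Step 3 contributes at most $2\Delta$.

In Step 2, let $j_x=|S\cap N(x)|$. Only vertices $x\in Z$ with $j_x\ge1$ are involved. The repair in $F_x$ fails to descend only if $a$ or $b$ is first in $(S\setminus N(x))+a+b$. This event has probability

$$\frac{2}{\sigma-j_x+2}\le\frac{2j_x}{\sigma+1},$$

where the inequality is equivalent to $(j_x-1)(\sigma+1-j_x)\ge0$. Since $\sum_x j_x\le\sum_{s\in S}|N(s)|\le\sigma\Delta$, Step 2 contributes at most $2\Delta$. ∎

**Lemma C.2** Let $L=\lceil19\log_2 n\rceil$. Fix a vertex $x$, a pair $e_0$ and a step $t_0$. The probability that a chain starts with the insertion of $e_0$ into $F_x$ at step $t_0$ and has at least $L$ descending repairs is at most $2n^{-4}$.

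**Proof:** Which end of an edge a repair retains depends on the rest of the forest, and hence on many priorities. We avoid this dependence by fixing the choices in advance.

For each $\beta\in\{0,1\}^L$, define a process that starts from $(e_0,t_0)$. Given $(e_i,t_i)$, let $t_{i+1}$ be the first later step at whose end $e_i$ is not an edge of $G_x$. Let $W_{i+1}$ be the set $S\setminus N(x)$ of that step, and let $z$ be its first vertex. The process *fails* if there is no such step, if $W_{i+1}$ is empty, or if $\rho(z)\ge\ell(e_i)$. Otherwise $e_{i+1}$ joins $z$ to the end of $e_i$ with the smaller or the larger name, according to $\beta_{i+1}$.

Both update algorithms remove an edge from $F_x$ only when it ceases to be an edge of $G_x$. A chain as in the statement therefore agrees, for its first $L$ repairs, with the process for some $\beta$.

Fix $\beta$. Let $X_i=\ell(e_i)$ if the process survives $i$ rounds, and $X_i=0$ otherwise. The sequence of graphs is fixed, so the first $i$ rounds examine only the priorities in

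$$U_i=e_0\cup W_1\cup\dots\cup W_i .$$

Condition on these rounds and on the priorities they examine, and suppose the process has survived. Then $W_{i+1}$ is determined, the priorities outside $U_i$ are still independent and uniform, and by induction $X_i$ is the minimum priority in $U_i$.

The process can survive the next round only if some vertex of $W_{i+1}\setminus U_i$ has priority below $X_i$. Given the set of such vertices, each of their priorities is uniform on $[0,X_i]$, and $X_{i+1}$ is the least of them. The conditional expectation of $X_{i+1}^3$ is thus at most $X_i^3/4$. It follows that $\mathbb E[X_L^3]\le4^{-L}$, and Markov's inequality gives

$$\Pr[X_L\ge n^{-5}]\le n^{15}\,4^{-L}.$$

Summed over the $2^L$ strings $\beta$, this is at most $n^{15}2^{-L}\le n^{-4}$. If none of these events occurs, a process can survive $L$ rounds only if some vertex has priority below $n^{-5}$. That has probability at most $n^{-4}$. ∎

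**Proof of Lemma 5.1:** By Lemma C.1, the chains with fewer than $L$ descending repairs contain $O(k\Delta L)$ insertions in expectation. Levels strictly decrease along a chain, so every chain contains at most $n$ insertions. There are at most $kn^3/2$ triples $(x,e_0,t_0)$, and each starts at most one chain. By Lemma C.2, the remaining chains contain at most $(kn^3/2)\cdot n\cdot2n^{-4}=k$ insertions in expectation. ∎
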